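# Repeated Sampling for Determinantal Point Processes in Almost Quadratic Amortized Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of drawing many independent samples from a Determinantal Point Process (DPP) or a Nonsymmetric DPP (NDPP), given by a real $n\times n$ kernel $L$ with $L+L^\top\succeq 0$. After preprocessing, the best published bound for a symmetric kernel is $\widetilde O(k^\omega)$ per sample of size $k$, where $\omega$ is the exponent of matrix multiplication. This bound has been suggested as a natural barrier. We show that $n^{2+\epsilon}$ expected arithmetic operations per exact sample suffice, for every $\epsilon>0$ and whatever the value of $\omega$, once a sufficiently large polynomial number of samples is requested.

For a kernel given in factored form of rank $d$, the amortized cost is $\widetilde O(d^\epsilon\min\{nd,\ n+d^\omega\})$, even when every sample has its own item weights. For a symmetric kernel given by its eigendecomposition, with expected sample size $k\ge1$, it is $\widetilde O(nkd^\epsilon)$. This beats $k^\omega$ when $n\le k^{\omega-1-\Omega(1)}$. These bounds assume real arithmetic. Given the marginal kernel, we also obtain $n^{2+\epsilon}\,\mathrm{polylog}(n/\delta)$ amortized expected bit operations per sample, with total variation error $\delta$.

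## 1 INTRODUCTION

A determinantal point process (DPP) draws a subset of $n$ items with probability proportional to a principal minor of a kernel. Symmetric kernels favor diverse subsets (Kulesza and Taskar, 2012). Nonsymmetric kernels can also express attraction between items (Gartrell et al., 2019).

Applications often need many samples from one kernel, or from reweightings of it. The relevant quantity is then the cost per sample. Song, Yin, Zhang and Zhang (2024) reduce it by batching *items*, so that a sampling tree can use fast matrix multiplication. For a kernel of rank $d$, they produce a sample of size $k$ in time $O(k^3\log n+k^{\omega-1}d^2)$. NDPPs incur a further factor that can be exponential in $d$.

Anari, Liu and Vuong (2022) obtain approximate samples from a symmetric $k$-DPP in time $\widetilde O(k^\omega)$ each. They note that evaluating the weight of one output takes about this long, and suggest that the bound may be optimal.

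In this work we batch *samples*. We arrange for all of the expensive work of a sampler to consist of matrix-vector products with matrices that are the same for every sample. In a large batch, such a product costs little more than writing down its input and output. The resulting cost per sample is the one that would follow, for dense samples, from $\omega=2$.

We first define the distributions and the sampling problem.

**Definition 1.1** (DPP and NDPP)**.** *Let $L\in\mathbb R^{n\times n}$ satisfy $L+L^\top\succeq0$. The NDPP with kernel $L$ draws $Y\subseteq[n]$ with probability proportional to $\det(L_Y)$. It is a DPP if $L$ is symmetric. A $k$-DPP is a DPP conditioned on $|Y|=k$.*

**Definition 1.2** (Admissible marginal kernel)**.** *A matrix $K\in\mathbb R^{n\times n}$ is admissible if $R:=2K-I$ has spectral norm at most one. Encode $Y$ by $\sigma\in\{\pm1\}^n$, with $\sigma_i=1$ exactly when $i\in Y$. Define*
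$$\mu_K(Y):=2^{-n}\det(I+R\,\mathrm{diag}(\sigma)).$$

Every NDPP equals $\mu_K$ for the admissible matrix $K=(I+L)^{-1}L$ (Claim A.2). Every symmetric $K$ with $0\preceq K\preceq I$ is also admissible.

**Definition 1.3** (Batch sampling oracle)**.** *Let $L=XWX^\top$, where $X\in\mathbb R^{n\times d}$, $W\in\mathbb R^{d\times d}$, $W+W^\top\succeq0$ and $2\le d\le n$. The oracle has three operations.*

- Init$(X,W)$ *stores the kernel.*
- Update$(i,x)$ *replaces row $i$ of $X$ by $x$.*
- Query$(q^{(1)},\dots,q^{(s)})$ *takes $s$ vectors in $\mathbb R^n_{\ge0}$ and returns $s$ independent sets. The $j$-th set follows exactly the NDPP with kernel $\mathrm{diag}(q^{(j)})\,L\,\mathrm{diag}(q^{(j)})$.*

All-ones weights give ordinary repeated sampling. A zero weight removes an item from one sample.

### 1.1 Our Results

Throughout, $\epsilon>0$ is an arbitrary constant and $\beta$ is a constant depending only on $\epsilon$.

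**Theorem 1.4** (Batch sampling, informal version of Theorem 5.1)**.** *In real arithmetic, there is a batch sampling oracle with* Init *time $O(nd)$ and* Update *time $O(d)$. For $s\ge d^\beta$, its* Query *takes expected time*
$$\widetilde O\big(d^\epsilon\min\{nd,\ n+d^\omega\}\big)\quad\text{per sample}.$$
*Taking $X=I$ gives $\widetilde O(n^{2+\epsilon})$ per sample for every NDPP, when $s\ge n^\beta$.*

**Corollary 1.5** (Symmetric kernels, informal version of Corollary B.1)**.** *Given the eigendecomposition of a symmetric kernel of rank $d$, one can draw $s\ge d^\beta$ independent exact samples from its DPP or $k$-DPP in $\widetilde O(n(k+1)d^\epsilon)$ expected real arithmetic operations each. For the DPP, $k$ denotes the expected sample size.*

**Remark 1.6.** *The best bound on $\omega$ that we know is $9/4$ (OpenAI, 2026). For $k=\Theta(n)$, Corollary 1.5 lowers the amortized exponent of Anari et al. (2022) from $9/4$ to $2+\epsilon$, and its samples are exact. So $k^\omega$ is not optimal for dense samples unless $\omega=2$. The gain is polynomial when $n\le k^{\omega-1-\Omega(1)}$. The corollary gives no speedup when $n\ge k^{\omega-1}$.*

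*With a different weight vector for each sample, Theorem 1.4 also helps for large $n$. If $n\ge d^\omega$, the cost is $\widetilde O(nd^\epsilon)$. This is almost linear in the length of one weight vector, and smaller than the size of $X$.*

The exponent $2+\epsilon$ does not depend on unit-cost real arithmetic.

**Theorem 1.7** (Bit complexity, informal version of Theorem C.1)**.** *Given an admissible $K$ to $O(\log(n/\delta))$ bits per entry, one can draw $s\ge n^\beta$ independent sets, each within total variation distance $\delta$ of $\mu_K$. The expected number of bit operations per set is $n^{2+\epsilon}\,\mathrm{polylog}(n/\delta)$. If $\|2K-I\|\le1-\gamma$, it is at most $n^{1+\epsilon}\gamma^{-1}\,\mathrm{polylog}(n/\delta)$.*

**Roadmap.** Section 2 reviews earlier work, Section 3 lists the results we cite, and Section 4 outlines the ideas. Section 5 presents and analyzes the data structure. Section 6 discusses its limits. The appendix proves the determinant identities, Corollary 1.5 and Theorem 1.7.

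## 2 RELATED WORK

**Symmetric DPP.** The spectral sampler of Hough et al. (2006) takes $O(nk^2)$ time once the eigenvectors are chosen. Sampling trees (Gillenwater et al., 2019; Song et al., 2024) and intermediate sampling (Dereziński, 2019) move the linear dependence on $n$ into preprocessing. The closest result to ours is that of Anari et al. (2022), who draw $s$ approximate $k$-DPP samples in total time $\widetilde O(nk^{\omega-1}+sk^\omega)$.

**Nonsymmetric DPP.** Poulson (2020) samples exactly through an LU factorization that differs from sample to sample. Han et al. (2022a) implement this in $O(nd^2)$ time for rank $d$, and introduce the rejection sampler used by Song et al. (2024). Han et al. (2022b) give an approximate Markov chain sampler whose cost depends on a condition number. We use their representation $L=XWX^\top$. For background on nonsymmetric marginal kernels, see Poinas (2024).

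**Tools.** We borrow several ideas.

- Sampling by simulating noisy observations of the answer is a localization scheme (Chen and Eldan, 2022). Anari et al. (2023) use Gaussian observations to sample DPPs in parallel.
- Lemma 5.2 is a relative of known periodic tilings whose tile volumes are the terms of a determinant expansion (Oguey et al., 1988; McDonough, 2021; Doolittle and McDonough, 2023). Its equation is a periodic absolute value equation (Mangasarian and Meyer, 2006).
- Eberly et al. (2007) combine Krylov methods with fast multiplication for a single black-box matrix.
- Appendix C uses restarted averaging, as in Applegate et al. (2023). Lemma C.2 is in the spirit of the bounds on inverses under volume sampling (Avron and Boutsidis, 2013).

## 3 PRELIMINARY

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean or spectral norm. The principal submatrix of $A$ on $S$ is $A_S$, and $X_{S,:}$ consists of the rows of $X$ in $S$. The diagonal matrices of vectors $q,c,z$ are $Q,C,Z$. The notation $\widetilde O$ hides powers of $\log n$, and all constants may depend on $\epsilon$. We write $\mathcal T_{\rm mat}(a,b,c)$ for the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix.

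Outside Appendix C, a real arithmetic operation, a comparison, or a uniform draw from $[0,1]$ takes unit time.

**Fact 3.1** (Bunch and Hopcroft, 1974)**.** *Products, determinants and inverses of $r\times r$ matrices can be computed in $O(r^{\omega+\epsilon})$ time.*

**Fact 3.2** (Lotti and Romani, 1983; see also Huang and Pan, 1998)**.** *For every $\epsilon>0$ there is an integer $g\ge1$ such that $\mathcal T_{\rm mat}(r,r,r^g)=O(r^{g+1+\epsilon})$.*

As usual, the bound is attained by recursing on one fixed bilinear algorithm with rational coefficients. The recursion has depth $O(\log r)$. On integer inputs, the numbers involved therefore grow by only $O(\log r)$ bits.

**Fact 3.3** (Wiedemann, 1986; Chen et al., 2002)**.** *Let $A\in\mathbb R^{r\times r}$. Using $O(r)$ products of $A$ with vectors and $O(r^2)$ other operations, one can compute $\det A$. If $A$ is invertible, one can compute $A^{-1}u$ for a given $u$ at the same cost. With uniformly random real parameters, both algorithms succeed with probability one.*

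**Fact 3.4** (Hough et al., 2006; Kulesza and Taskar, 2012)**.** *Let $L=U\,\mathrm{diag}(\lambda)\,U^\top$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns and $\lambda>0$. Put each $i\in[d]$ into $E$ independently with probability $\lambda_i/(1+\lambda_i)$. Then a draw from $\mu_K$ with $K=U_{:,E}U_{:,E}^\top$ has size $|E|$ and follows the DPP with kernel $L$. To obtain the $k$-DPP, draw $E$ among sets of size $k$ with probability proportional to $\prod_{i\in E}\lambda_i$. This takes $O(dk)$ time.*

## 4 TECHNIQUE OVERVIEW

### 4.1 Techniques for Exact Sampling

**Shared matrices are cheap.** By Fact 3.2, applying one dense $n\times n$ matrix to polynomially many vectors costs $n^{1+\epsilon}$ per vector. We therefore want a sampler that makes $\widetilde O(n)$ products with fixed matrices and does $\widetilde O(n^2)$ other work. Sequential samplers do not have this form, because each run builds its own Schur complements.

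**From determinants to a fixed point.** Draw $\sigma\sim\mu_K$ and flip each sign with probability $1/5$. The result equals $\tau$ with probability $2^{-n}\det(I+\frac35R\,\mathrm{diag}(\tau))$. These determinants are the Jacobians of a piecewise linear bijection of a torus. Inverting the bijection at a uniform point samples $\tau$ exactly. The inversion is a contracting iteration, and it needs only $O(\log n)$ products with $R$.

**Removing the noise.** Conditioning on $\tau$ changes only diagonal weights, and it preserves admissibility. We can therefore keep drawing noisy observations of one hidden sample. After $O(\log n)$ rounds, a majority vote identifies that sample with high probability. One determinant then corrects the remaining error exactly.

**Never forming a conditional kernel.** A product with a conditional kernel requires solving a $d\times d$ system. Its matrix is built from fixed matrices and diagonal matrices. Fact 3.3 solves it with $O(d)$ products with the fixed matrices. This is slow for one sample, but all of these products can be batched.

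### 4.2 Techniques for Bounded Precision

Fact 3.3 relies on exact arithmetic. We replace it by a stable iteration whose length is proportional to the norm of the inverse matrix. That norm can be very large in the worst case. However, the weights are produced by the sampler itself. Under their distribution, every principal minor of the inverse has mean one. This bounds the expected norm by $2n$.

## 5 FAST BATCH SAMPLING DATA STRUCTURE

Section 5.1 states the main theorem and the algorithms. Sections 5.2 and 5.3 prove correctness. Sections 5.4 and 5.5 bound the running time.

### 5.1 Main Theorem and Algorithm

**Theorem 5.1** (Formal version of Theorem 1.4)**.** *For every $\epsilon>0$ there are a constant $\beta$ and a real-arithmetic data structure for Definition 1.3 with the following guarantees.*

- Init *takes $O(nd)$ time and* Update *takes $O(d)$ time. The space between queries is $O(nd)$.*
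- Query *returns independent exact samples. If $s\ge d^\beta$, its expected total time is*
$$\widetilde O\big(s\cdot d^\epsilon\min\{nd,\ n+d^\omega\}\big).$$

*Proof.* The structure stores only $X$ and $W$, which gives the first item. Algorithms 1–3 implement Query. Correctness follows from Claim A.2 and Lemma 5.4, since the $s$ runs use independent randomness. The running time is Lemma 5.7. □

We need some notation. For an admissible $K$ and $q\in\mathbb R_{\ge0}^n$, define
$$\mu_{K,q}(Y)\propto\mu_K(Y)\prod_{i\in Y}q_i^2 .$$
Call $q$ *valid* if these weights are not all zero. For valid $q$, Claim A.3 shows that $\mu_{K,q}=\mu_{K_q}$ for the admissible matrix
$$K_q:=Q\,(I+K(Q^2-I))^{-1}KQ .$$

Set $\rho=3/5$. Let $f(t)$ be the distance from $t$ to the nearest even integer, and apply $f$ to vectors coordinatewise. Let $m=O(\log n)$ be the least odd integer with $n(4/5)^m\le n^{-4}$. A *request* is a product of a vector with one of the matrices shared by all runs.

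**Algorithm 1** One noisy observation

```
1: procedure Observe(q)                              ▷ Lemma 5.3
2:     θ ← uniform point of [-1,1)^n;  x ← θ
3:     for j = 1, 2, ... do
4:         x ← θ - ρ (2 K_q - I) f(x)
5:         if every x_i is farther than n ρ^j from the integers then
6:             return τ, where τ_i = (-1)^floor(x_i)
```

**Algorithm 2** One exact sample

```
1: procedure Sample(q)                               ▷ Lemmas 5.4, 5.5
2:     h ← 0
3:     for t = 1, ..., m do
4:         τ ← Observe(q);  h ← h + τ
5:         q_i ← 2^(τ_i) q_i for every i
6:     Ŷ ← {i : h_i > 0};  a ← μ_{K,q}(Ŷ)
7:     with probability a, return Ŷ
8:     otherwise return a draw from μ_{K,q} conditioned on Y ≠ Ŷ
```

**Algorithm 3** A batch of samples

```
1: procedure Query(q^(1), ..., q^(s))                ▷ Lemma 5.7
2:     M ← (I + W X^T X)^(-1) W                      ▷ K = X M X^T
3:     start independent runs Sample(q^(1)), ..., Sample(q^(s))
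4:     while some run is unfinished do
5:         advance each unfinished run to its next request or its end
6:         for each shared matrix, serve all its pending requests together
7:     return the s outputs, in the order of the inputs
```

### 5.2 Correctness of Observe

We first identify the law of the fixed point that Observe approximates.

**Lemma 5.2** (Law of the fixed point)**.** *Let $B\in\mathbb R^{n\times n}$ satisfy $\|B\|<1$, and let $\theta$ be uniform on $[-1,1)^n$. The equation $x+Bf(x)=\theta$ has a unique solution $x^*$. For every $\tau\in\{\pm1\}^n$,*
$$\Pr\big[(-1)^{\lfloor x_i^*\rfloor}=\tau_i\text{ for all }i\big]=2^{-n}\det(I+B\,\mathrm{diag}(\tau)).$$
*Moreover, the fractional part of each $x_i^*$ is uniform on $[0,1)$.*

*Proof.* Since $f$ is 1-Lipschitz, the map $x\mapsto\theta-Bf(x)$ is a contraction for every $\theta\in\mathbb R^n$. Hence $\Phi(x):=x+Bf(x)$ is a bijection of $\mathbb R^n$. It satisfies $\Phi(x+z)=\Phi(x)+z$ for $z\in2\mathbb Z^n$. It therefore induces a bijection of the torus $\mathbb R^n/2\mathbb Z^n$.

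Consider the unit cube $\mathcal C_\tau=\{x:0<\tau_ix_i<1\text{ for all }i\}$. On this cube, $(-1)^{\lfloor x_i\rfloor}=\tau_i$ and $f(x)=\mathrm{diag}(\tau)x$. So $\Phi$ acts there as the matrix $I+B\,\mathrm{diag}(\tau)$. Its determinant is positive because $\|B\|<1$.

For a measurable $S\subseteq\mathcal C_\tau$, we have
$$\begin{aligned}\Pr[x^*\in S+2\mathbb Z^n]&=\Pr[\theta\in\Phi(S)+2\mathbb Z^n]\\&=2^{-n}\,\mathrm{vol}(\Phi(S))\\&=2^{-n}\det(I+B\,\mathrm{diag}(\tau))\,\mathrm{vol}(S),\end{aligned}$$
where the first step uses the translation property, the second holds because $\Phi(S)$ projects injectively to the torus, and the third is a linear change of variables.

The determinant is affine in each $\tau_i$, so its average over $\tau$ is $\det I=1$. The cubes thus carry all of the probability. Taking $S=\mathcal C_\tau$ proves the formula. The density is constant on each cube, which proves the last assertion. □

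Call $\tau$ a *noisy copy* of $\sigma$ if it is obtained by flipping each sign independently with probability $1/5$. That is,
$$\Pr[\tau\mid\sigma]=\prod_{i=1}^n\frac{1+\rho\sigma_i\tau_i}{2}.\tag{1}$$

**Lemma 5.3** (Correctness of Observe)**.** *For valid $q$,* Observe$(q)$ *returns a vector distributed exactly as a noisy copy of $\sigma\sim\mu_{K,q}$. Its number of iterations $J$ satisfies $\Pr[J>j]\le4n^2\rho^j$. In particular, $\mathbb E[J^2]=O(\log^2n)$.*

*Proof.* Let $B=\rho(2K_q-I)$. By Claim A.3, $\|B\|\le\rho$. By Eq. (1) and Claim A.1, a noisy copy equals $\tau$ with probability $2^{-n}\det(I+B\,\mathrm{diag}(\tau))$. This is the law in Lemma 5.2.

Initially $\|x-x^*\|=\|Bf(x^*)\|\le n$. After $j$ iterations, $\|x-x^*\|\le n\rho^j$. If the test in Line 5 passes, then $x$ and $x^*$ have the same integer parts, so the output is correct.

If the test fails, some $x_i^*$ lies within $2n\rho^j$ of an integer. By Lemma 5.2 and a union bound, this has probability at most $4n^2\rho^j$. In particular, the procedure stops almost surely. □

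### 5.3 Correctness of Sample

**Lemma 5.4** (Correctness of Sample)**.** *For valid $q^0$,* Sample$(q^0)$ *returns an exact draw from $\mu_{K,q^0}$. Its observations are distributed as conditionally independent noisy copies of one hidden set $Y\sim\mu_{K,q^0}$. Line 8 is reached with probability $\Pr[\widehat Y\ne Y]\le n(4/5)^m$.*

*Proof.* Consider an experiment that draws $Y\sim\mu_{K,q^0}$ and then draws noisy copies $\tau^1,\dots,\tau^m$ of it independently. In Eq. (1), the likelihood ratio between $\sigma_i=1$ and $\sigma_i=-1$ is
$$\frac{1+\rho\tau_i}{1-\rho\tau_i}=4^{\tau_i}.$$
By Bayes' rule, the posterior after $t$ observations is $\mu_{K,q^t}$, where $q_i^t=2^{\tau_i^1+\dots+\tau_i^t}q_i^0$. The vector $q^t$ is valid, since it has the same support as $q^0$.

Given the past, $\tau^{t+1}$ is a noisy copy of a draw from this posterior. By Lemma 5.3 and induction, the observations of the algorithm have the same joint law as those of the experiment.

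Lines 7 and 8 together draw exactly from the final posterior. Averaging the posterior over the observations gives the prior $\mu_{K,q^0}$, so the output is exact.

Line 8 is reached with probability $\mathbb E[1-a]=\Pr[\widehat Y\ne Y]$. For each $i$ and $t$, we have $\mathbb E[2^{-\sigma_i\tau_i^t}\mid\sigma]=\frac45\cdot\frac12+\frac15\cdot2=\frac45$. By Markov's inequality, the majority vote on item $i$ is wrong with probability at most $(4/5)^m$. A union bound finishes the proof. □

### 5.4 Running Time of Sample

We count requests separately from all other work, which we call *local*. Write $x_i^\top$ for row $i$ of $X$. Let $\Gamma$ be the matrix whose $i$-th column is $\mathrm{vec}(x_ix_i^\top)$.

**Lemma 5.5** (Cost of one run)**.** *Let $K=XMX^\top$ be admissible, where $X\in\mathbb R^{n\times r}$ and $1\le r\le n$. On a valid input,* Sample *can be implemented in either of two modes. Here $\nu$ is its number of requests.*

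- *Krylov mode: requests go to $X,X^\top,M$, we have $\mathbb E[\nu^2]=O(r^2\log^4n)$, and the expected local time is $\widetilde O(nr)$.*
- *Gram mode: requests go to $X,X^\top,\Gamma$, we have $\mathbb E[\nu^2]=O(\log^4n)$, and the expected local time is $\widetilde O(n+r^{\omega+\epsilon})$.*

*Proof.* By Lemma 5.3 and Cauchy–Schwarz, the total number of iterations in the $m$ calls to Observe has second moment $O(\log^4n)$. Every iterate satisfies $\|x\|_\infty\le1+\sqrt n$. So $f(x)$ and the integer parts can be found with $O(n\log n)$ comparisons and arithmetic operations. Three tasks remain.

*Products with $K_q$.* Claim A.4 gives
$$K_q=QXA_q^{-1}MX^\top Q,\qquad A_q:=I_r+MX^\top(Q^2-I)X.$$
A product with $A_q$ takes three requests and $O(n)$ local time. In Krylov mode, Fact 3.3 therefore applies $K_q$ with $O(r)$ requests and $O(nr)$ local time.

In Gram mode, one request to $\Gamma$ on the vector $(q_i^2-1)_i$ returns $X^\top(Q^2-I)X$. We form and invert $A_q$ once per round by Fact 3.1. Each product with $K_q$ then takes two requests and $O(n+r^2)$ local time.

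*The number $a$.* By Claim A.4, $a=0$ if $|\widehat Y|>r$. Otherwise
$$a=\frac{\det F_{\widehat Y}}{\det A_q}\prod_{i\in\widehat Y}q_i^2,\qquad F_Y:=\begin{pmatrix}I_r-MX^\top X&-MX_{Y,:}^\top\\X_{Y,:}&0\end{pmatrix}.$$
The matrix $F_{\widehat Y}$ has order at most $2r$. A product with it takes $O(1)$ requests and $O(n)$ local time, after padding vectors with zeros. Krylov mode computes both determinants by Fact 3.3. Gram mode forms both matrices and uses Fact 3.1.

*Line 8.* We form $R_q=2K_q-I$ and decide the items in order. By Claim A.1, a pattern $\sigma_1,\dots,\sigma_i$ has probability
$$2^{-i}\det\big(I+(R_q)_{[i]}\,\mathrm{diag}(\sigma_1,\dots,\sigma_i)\big).$$
If the pattern agrees with $\widehat Y$, we subtract $a$. This gives its joint probability with the event $Y\ne\widehat Y$, and ratios of these numbers give the conditional probabilities. The procedure takes $O(n^4)$ local time. By Lemma 5.4 it runs with probability at most $n^{-4}$, so its expected cost is $O(1)$. □

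### 5.5 Running Time of Query

Requests within one run are adaptive, and different runs have different lengths. The next lemma handles both issues.

**Lemma 5.6** (Serving requests together)**.** *Suppose $s$ runs make requests to a constant number of shared matrices. Each matrix has shorter side at most $r$ and longer side at most $\ell$. Run $j$ makes $\nu_j$ requests, with $\mathbb E[\nu_j^2]\le V^2$. With $g$ as in Fact 3.2, the loop of Algorithm 3 serves all requests in expected time*
$$O\Big(\ell r^\epsilon\Big(\sum_{j=1}^s\mathbb E[\nu_j]+r^g\sqrt s\,V\Big)\Big).$$
*Each run has the same output as if it were executed alone.*

*Proof.* Consider a shared matrix with shorter side $r_0\le r$ and $t$ pending requests. Cut it into $O(\ell/r_0)$ square blocks of order $r_0$. Divide the vectors into $\lceil t/r_0^g\rceil$ groups of $r_0^g$, padding with zeros. By Fact 3.2, all $t$ products take $O(\ell r^\epsilon(t+r^g))$ time.

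Requests are served in $\max_j\nu_j$ passes of the loop. The total time is therefore
$$O\Big(\ell r^\epsilon\Big(\sum_j\nu_j+r^g\max_j\nu_j\Big)\Big).$$
By Jensen's inequality, $\mathbb E[\max_j\nu_j]\le(\sum_j\mathbb E[\nu_j^2])^{1/2}\le\sqrt s\,V$. Every request is answered exactly, so the schedule does not affect any output. □

**Lemma 5.7** (Running time of Query)**.** *For a suitable $\beta$ and $s\ge d^\beta$,* Query *takes expected time $\widetilde O(sd^\epsilon\min\{nd,\ n+d^\omega\})$.*

*Proof.* Forming $M$ and $\Gamma$ takes $O(nd^2)$ time, which is $O(sn)$ when $\beta\ge2$. Every shared matrix has shorter side at most $d^2$. Apply Lemma 5.6 with $r=d^2$ and with $\epsilon/2$ in place of $\epsilon$. Set $\beta=4g$, so that $r^g\le\sqrt s$. Since $\mathbb E[\nu_j]\le V$, the requests take expected time $O(s\ell d^\epsilon V)$. By Lemma 5.5:

- In Krylov mode, $\ell=n$ and $V=O(d\log^2n)$. With local work, the total is $\widetilde O(snd^{1+\epsilon})$.
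- In Gram mode, $\ell=\max\{n,d^2\}$ and $V=O(\log^2n)$. With local work, the total is $\widetilde O(sd^\epsilon(n+d^\omega))$.

We use the cheaper mode. □

**Remark 5.8.** *Smaller batches already help. Let $d=n$ and $s=\mathrm{poly}(n)$. In Krylov mode, Lemma 5.3 and a union bound give $\mathbb E[\max_j\nu_j]=\widetilde O(n)$. The total expected time is thus $\widetilde O(n\,\mathcal T_{\rm mat}(n,n,s))$. Le Gall (2012) shows $\mathcal T_{\rm mat}(n,n,n^3)=O(n^{4.2074})$, so $n^3$ samples cost $O(n^{2.208})$ each.*

## 6 DISCUSSION

In a large batch, an exact DPP or NDPP sample costs little more than reading the kernel, and the bound does not involve $\omega$.

The result is asymptotic. The batch exponent $\beta$ depends on $\epsilon$, queries need polynomial working space, and rectangular matrix multiplication has large constants. Updates to $X$ are allowed only between batches. In the bit model our samples are approximate, and we do not obtain the low-rank bounds.

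Two questions remain open. Can the amortized cost be brought below $k^\omega$ when $n$ is an arbitrary polynomial in $k$? Can it be made subquadratic in $n$ for every admissible kernel?

# Appendix

**Roadmap.** Section A proves the determinant identities used above. Section B treats symmetric kernels. Section C proves the bit complexity bound.

## A BASIC TOOLS

These identities are standard, and we include proofs for completeness. Since $\|v\|^2-\|(2K-I)v\|^2=4\langle Kv,v-Kv\rangle$, a matrix $K$ is admissible exactly when
$$\langle Kv,v-Kv\rangle\ge0\quad\text{for all }v.\tag{2}$$

**Claim A.1.** *If $K$ is admissible, then $\mu_K$ is a probability distribution. For all $z,c\in\mathbb R^n$,*
$$\mathbb E\Big[\prod_{i\in Y}z_i\Big]=\det(I+K(Z-I)),\qquad\mathbb E\Big[\prod_{i=1}^n(1+c_i\sigma_i)\Big]=\det(I+RC).$$

*Proof.* The matrix $I+tR\,\mathrm{diag}(\sigma)$ is invertible for $0\le t<1$. So $\mu_K(Y)\ge0$ by continuity.

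Column $i$ of $(I+R\,\mathrm{diag}(\sigma))/2$ is $Ke_i$ if $i\in Y$, and $(I-K)e_i$ otherwise. Multilinearity in the columns gives, for all $u,v\in\mathbb R^n$,
$$\sum_Y\mu_K(Y)\prod_{i\in Y}u_i\prod_{i\notin Y}v_i=\det\big(K\,\mathrm{diag}(u)+(I-K)\,\mathrm{diag}(v)\big).$$
Take $(u,v)$ to be $(\mathbf 1,\mathbf 1)$, $(z,\mathbf 1)$ and $(\mathbf 1+c,\mathbf 1-c)$ in turn. □

**Claim A.2.** *Let $L+L^\top\succeq0$ and $K=(I+L)^{-1}L$. Then $K$ is admissible, every $q\ge0$ is valid, and $\mu_{K,q}$ is the NDPP with kernel $QLQ$. If $L=XWX^\top$, then $K=XMX^\top$ with $M=(I+WX^\top X)^{-1}W$.*

*Proof.* The matrix $I+L$ is invertible because its symmetric part is positive definite. For $v=(I+L)u$, we have $\langle Kv,v-Kv\rangle=\langle Lu,u\rangle\ge0$. This is Eq. (2).

Next, $I+K(Z-I)=(I+L)^{-1}(I+LZ)$. Comparing coefficients in Claim A.1 gives $\mu_K(Y)=\det(L_Y)/\det(I+L)$. Thus $\mu_K(\emptyset)>0$, so every $q\ge0$ is valid, and $\mu_{K,q}(Y)\propto\det((QLQ)_Y)$.

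The last assertion follows from $(I+L)X=X(I+WX^\top X)$ and $\det(I+WX^\top X)=\det(I+L)\neq0$. □

**Claim A.3.** *Let $K$ be admissible and let $q$ be valid. Then $H:=I+K(Q^2-I)$ is invertible, $K_q=QH^{-1}KQ$ is admissible, and $\mu_{K_q}=\mu_{K,q}$.*

*Proof.* By Claim A.1, $\det H$ is the normalizing constant of $\mu_{K,q}$, so it is positive.

Given $v$, let $b=H^{-1}KQv$ and $u=Qv-(Q^2-I)b$. The equation $Hb=KQv$ says that $b=Ku$. Also $K_qv=Qb$. Therefore
$$\langle K_qv,v-K_qv\rangle=\langle b,Qv-Q^2b\rangle=\langle Ku,u-Ku\rangle\ge0,$$
so $K_q$ is admissible.

The generating function of $\mu_{K,q}$ is
$$\frac{\det(I+K(Q^2Z-I))}{\det H}=\det\big(I+H^{-1}KQ(Z-I)Q\big)=\det(I+K_q(Z-I)),$$
where the last step uses $\det(I+AB)=\det(I+BA)$. By Claim A.1, this is the generating function of $\mu_{K_q}$. □

**Claim A.4.** *Let $K=XMX^\top$ be admissible, where $X$ has $r$ columns, and let $q$ be valid. Define $A_q$ and $F_Y$ as in Lemma 5.5. Then*
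$$\det A_q=\det H,\qquad K_q=QXA_q^{-1}MX^\top Q,\qquad\mu_K(Y)=\det F_Y.$$
*Moreover, $\mu_K(Y)=0$ if $|Y|>r$.*

*Proof.* The first identity is $\det(I+AB)=\det(I+BA)$. The second follows from $HX=XA_q$.

For the third, let $A_0=I_r-MX^\top X$. Apply Claim A.1 with $z=t\mathbf 1_Y$ and $t>0$:
$$\sum_{S\subseteq Y}\mu_K(S)t^{|S|}=\det(A_0+tMX_{Y,:}^\top X_{Y,:})=t^{|Y|}\det\begin{pmatrix}A_0&-MX_{Y,:}^\top\\X_{Y,:}&t^{-1}I\end{pmatrix},$$
where the last step is a Schur complement. Divide by $t^{|Y|}$ and let $t\to\infty$. The middle expression has degree at most $r$ in $t$, which gives the final assertion. □

## B FAST SAMPLING FOR SYMMETRIC KERNELS

**Corollary B.1** (Formal version of Corollary 1.5)**.** *For every $\epsilon>0$ there is $\beta$ such that the following holds. Given $U$ and $\lambda$ as in Fact 3.4, and $s\ge d^\beta$, one can draw $s$ independent exact DPP samples in $\widetilde O(sn(k+1)d^\epsilon)$ expected real arithmetic operations, where $k=\mathbb E|Y|$. The same bound holds for the $k$-DPP, for every $1\le k\le d$.*

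*Proof.* Each run draws its own set $E$ by Fact 3.4. If $E$ is empty, it returns the empty set. Otherwise it executes Sample$(\mathbf 1)$ in Krylov mode, with $X=U_{:,E}$, $M=I$ and $r=|E|$.

A product with $U_{:,E}$ is a request to $U$ on a vector padded with zeros. A product with its transpose is a request to $U^\top$ followed by a restriction to $E$. So all runs share the same two matrices.

The size $|E|$ is either fixed at $k$ or a sum of independent Bernoulli variables with total mean $k$. Hence $\mathbb E[|E|^2]\le k^2+k$. By Lemma 5.5, the expected local time is $\widetilde O(n(k+1))$ per run, and we may take $V=O((k+1)\log^2n)$. Apply Lemma 5.6 with shorter side $d$, longer side $n$, and $\beta=2g$. □

## C SAMPLING WITH BOUNDED PRECISION

Throughout this section, $n\ge2$ and $p=\lceil\log_2(n/\delta)\rceil$.

**Theorem C.1** (Formal version of Theorem 1.7)**.** *For every $\epsilon>0$ there is $\beta$ such that the following holds. Let $0<\delta<1/2$ and $s\ge n^\beta$. Let $K$ be admissible, with entries given to a sufficiently large constant multiple of $p$ bits. One can draw $s$ independent sets, each within total variation distance $\delta$ of $\mu_K$, in $sn^{2+\epsilon}\,\mathrm{poly}(p)$ expected bit operations. If $\|2K-I\|\le1-\gamma$ with $\gamma>0$, the same algorithm uses at most $sn^{1+\epsilon}\gamma^{-1}\,\mathrm{poly}(p)$.*

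For a positive vector $q$, define
$$c_i=\frac{q_i^2-1}{q_i^2+1}\in(-1,1),\qquad G=(I+RC)^{-1}.$$
Since $(Q^2-I)(I-C)=2C$, we have $H(I-C)=I+RC$. Consequently
$$K_q=Q(I-C)\,G\,KQ,\qquad\|Q(I-C)\|=\max_i\frac{2q_i}{1+q_i^2}\le1.\tag{3}$$

### C.1 Expected Norm of the Inverse

**Lemma C.2.** *Let $K$ be admissible. Let $q$ be the weight vector after any fixed number of rounds of* Sample$(\mathbf 1)$*. Then $\mathbb E\|G\|\le2n$.*

*Proof.* We use the experiment in Lemma 5.4. Let $\ell_i(\sigma_i)$ be the probability of the observed signs of item $i$, given $\sigma_i$. Put $\pi_i=(\ell_i(1)+\ell_i(-1))/2$. Since $\ell_i(1)/\ell_i(-1)=q_i^2$, we have
$$\ell_i(\sigma_i)=\pi_i\,(1+c_i\sigma_i).$$
The product $\pi=\prod_i\pi_i$ is a probability distribution on observation histories. Under $\pi$, the variables $c_i$ are independent. They have mean zero, because $\ell_i(1)$ and $\ell_i(-1)$ each sum to one over histories of item $i$.

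By Claim A.1, the true probability of a history is $\pi\cdot\det(I+RC)$. For every $S\subseteq[n]$, it follows that
$$\begin{aligned}\mathbb E[\det G_S]&=\mathbb E_\pi[\det(I+RC)\det G_S]\\&=\mathbb E_\pi[\det(I+R_{[n]\setminus S}\,C_{[n]\setminus S})]\\&=1,\end{aligned}$$
where the first step changes the measure, the second is Jacobi's identity for complementary minors, and the third holds because the determinant is affine in each $c_i$.

Write $G=G^++G^-$, with $G^+$ symmetric and $G^-$ skew-symmetric. For $v=(I+RC)u$, we have $\langle Gv,v\rangle=\langle u,(I+RC)u\rangle\ge0$. So $G^+\succeq0$. The singleton minors then give
$$\mathbb E\|G^+\|\le\mathbb E[\mathrm{tr}\,G]=n.$$

For $i\ne j$,
$$\det G_{\{i,j\}}=\det G^+_{\{i,j\}}+(G^-_{ij})^2\ge(G^-_{ij})^2.$$
Hence $\mathbb E\|G^-\|_F^2\le n(n-1)$, which implies $\mathbb E\|G^-\|\le n$. Adding the two bounds proves the lemma. □

### C.2 Approximate Products

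**Lemma C.3.** *Suppose that $R$ has dyadic entries of $O(p)$ bits and that $\|R\|\le1-\eta/2$, for a given $\eta\ge2^{-O(p)}$. Suppose each $q_i$ is a power of two with exponent $O(p)$ in absolute value. Let $\kappa=\min\{\|G\|,n^2\}$.*

*For an $O(p)$-bit vector $v\in[0,1]^n$ and $2^{-O(p)}\le\zeta\le1$, one can compute $K_qv$ within error $\zeta$. This takes $O(\kappa p)$ requests to $R$ on $O(p)$-bit vectors, and $n\kappa\,\mathrm{poly}(p)$ local bit operations. The algorithm need not know $\kappa$.*

*Proof.* Let $u=KQv$. By Eq. (3), it suffices to compute $y^*=Gu$ within error $\zeta/2$. We have $1/2\le\|G\|\le2/\eta$, so $\|y^*\|\le2^{O(p)}$.

Put $T=-RC$. Then $\|T\|\le1-\eta/2$ and $y^*=u+Ty^*$. A *pass of length $J$* starts from $y^0$, iterates $y^{j+1}=u+Ty^j$, and returns the average of $y^0,\dots,y^{J-1}$. It transforms the error $e=y^0-y^*$ into
$$\frac1J\sum_{j=0}^{J-1}T^je=\frac1J\,G(I-T^J)e.$$
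The left side shows that a pass never increases the error. The right side shows that it at least halves the error when $J\ge4\|G\|$. Rounding each iterate and the average within $\xi$ adds at most $J\xi$, because $\|T\|\le1$.

Try the powers of two $J=4,8,\dots$ up to $8n^2$. For each, start from zero and perform $P$ consecutive passes. Compute the norm of the residual $u-(I+RC)y$ within $\zeta\eta/16$. Accept $y$ if the computed value is at most $\zeta\eta/8$.

An accepted vector has error at most $(2/\eta)(\zeta\eta/4)=\zeta/2$. If $J\ge4\|G\|$, the true residual is at most
$$2\big(2^{-P}\|y^*\|+2J\xi\big).$$
This is at most $\zeta\eta/16$ for suitable $P=O(p)$ and $\xi=2^{-O(p)}$, and then $y$ is accepted. All iterates have norm at most $2^{O(p)}$, so $O(p)$ bits suffice. The values of $J$ that are tried sum to $O(\kappa)$, which gives the stated costs.

If no trial is accepted, then $\|G\|>n^2$ and $\kappa=n^2$. In this case we compute $G=\prod_{j\ge0}(I+T^{2^j})$ locally, by repeated squaring. Only $O(p)$ factors are needed, and each has norm at most two. Rounding errors are therefore amplified by at most $2^{O(p)}$, so $O(p)$ bits again suffice. The cost is $n^3\,\mathrm{poly}(p)=n\kappa\,\mathrm{poly}(p)$. □

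### C.3 Proof of Theorem C.1

We may assume $\delta\le n^{-2}$, since this changes $p$ by at most a constant factor.

**Rounding the kernel.** Choose a power of two $\eta$ between $\delta/(4n)$ and $\delta/(2n)$. By Claim A.1, replacing $R$ by $R'=(1-\eta)R$ amounts to flipping each sign independently with probability $\eta/2$. This changes the distribution by at most $\delta/4$ in total variation.

Next round $R'$ to an $O(p)$-bit dyadic matrix $\widetilde R$ with $\|\widetilde R-R'\|\le\eta\delta/(16n)$. Every matrix $R_t=R'+t(\widetilde R-R')$ with $0\le t\le1$ has norm at most $1-\eta/2$. Thus, for every $\sigma$,
$$\Big|\frac{d}{dt}\log\det(I+R_t\,\mathrm{diag}(\sigma))\Big|\le n\cdot\frac2\eta\cdot\|\widetilde R-R'\|\le\frac\delta8.$$
So rounding adds at most $\delta/8$ in total variation. From now on we use $\widetilde R$ in place of $R$. If the original matrix had norm at most $1-\gamma$, then $\|\widetilde R\|\le1-\gamma/2$.

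**The ideal run.** Choose an odd $m=O(p)$ with $n(4/5)^m\le\delta/8$. Run $m$ rounds of Sample$(\mathbf 1)$ and output $\widehat Y$, with no final correction. By Lemma 5.4, this adds error at most $\delta/8$.

**The actual run.** In each round, generate only $O(p)$ bits of each coordinate of $\theta$. Perform a fixed number $O(p)$ of iterations of Observe, using Lemma C.3 for the products, and return the parities of the integer parts.

The iteration contracts by the factor $\rho$. Errors made in individual steps therefore accumulate by at most a factor $1/(1-\rho)$. With suitable constants, the last iterate is within $\delta/(16nm)$ of the exact fixed point.

Couple the two runs through the same vectors $\theta$. They agree unless, in some round, a coordinate of the ideal fixed point is within $\delta/(16nm)$ of an integer. By Lemma 5.2, this has probability at most $\delta/8$. The four errors sum to less than $\delta$.

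**Cost.** In each round of the actual run, the parameter $\kappa$ of Lemma C.3 satisfies
$$\mathbb E[\kappa]\le2n+\frac\delta8\,n^2\le2n+1.$$
The first term comes from Lemma C.2, applied to the ideal run. The second covers the event that the two runs differ.

A run computes $O(p^2)$ products with conditional kernels. It therefore makes $n\,\mathrm{poly}(p)$ requests in expectation, and never more than $V=n^2\,\mathrm{poly}(p)$. Its expected local cost is $n^2\,\mathrm{poly}(p)$.

All requests go to the single matrix $\widetilde R$. We serve them exactly with the integer version of Fact 3.2, so the runs remain independent. Apply Lemma 5.6 with $r=\ell=n$, and take $\beta=2g+4$. Then $n^g\sqrt s\,V\le s\,\mathrm{poly}(p)$. The expected total cost is $sn^{2+\epsilon}\,\mathrm{poly}(p)$.

Finally, if $\|\widetilde R\|\le1-\gamma/2$, then $\kappa\le2/\gamma$ in every round. The same calculation gives $sn^{1+\epsilon}\gamma^{-1}\,\mathrm{poly}(p)$. □
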